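# Graph coarsening with spectral *or* cut guarantees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Does a coarse graph that reproduces the low spectrum of a large graph also retain its good cuts? Loukas (2019) showed that restricted spectral approximation preserves conductance up to a square root, and suspected that more is true. This paper constructs graphs on which no choice of connected contraction sets avoids the square root. They are weighted graphs with $N$ vertices and arbitrarily small conductance $\phi$. Every coarsening to at most $cN$ vertices that approximates the Fiedler vector with relative error at most $0.99$ has conductance $\Omega(\sqrt\phi)$, although either the eigenvector or a near-optimal cut can be kept with a number of vertices independent of $N$. For a small constant error, the same holds in unweighted graphs of degree at most ten, up to the optimal size threshold $c\phi N$.

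The paper also determines what restricted approximation does imply. If the first $k$ eigenvectors are approximated with error $\epsilon<1$, then every cut has a nearby coarse cut whose weight is larger by a factor $O\big(1/((1-\epsilon^2)\sqrt{\mu_{k+1}})\big)$, where $\mu_{k+1}$ is the next normalized Laplacian eigenvalue. The resulting bound on the conductance of lifted cuts is tight up to an absolute constant for every $k\ge2$, even when $\epsilon=0$.

## 1 Introduction

Large graphs are often partitioned by contracting connected groups of vertices, cutting the small graph that results, and lifting the cut back (Hendrickson and Leland, 1995; Karypis and Kumar, 1998). The lifted cut can only be good if some good cut survives the contraction.

When a graph is simplified by removing edges, cuts need no separate attention, because a spectral sparsifier is also a cut sparsifier (Spielman and Teng, 2011). Loukas (2019) introduced a counterpart of spectral similarity for graphs with fewer vertices, called *restricted spectral approximation*. It has since become a standard measure of coarsening quality (Joly and Keriven, 2024; Joly et al., 2025).

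Its known consequence for cuts is much weaker. If $G$ has conductance $\phi$, the coarse graph is promised a cut of conductance of order $\sqrt\phi$, up to factors that depend on the coarsening (Loukas, 2019, Theorem 3.5 of the arXiv version). Whether stronger cut guarantees follow is the last open question of that paper.

**Two competing objectives.** One could hope to remove the square root by a better analysis or, failing that, by an algorithm that attends to cuts as well as eigenvectors. I show that in general neither is possible. On the weighted graphs of Section 4, *every* coarsening $G_c$ from $N$ to $n$ vertices obeys

$$1-\epsilon^2\;\le\;C\left(\frac nN+\frac{\phi(G_c)}{\sqrt{\phi(G)}}\right),$$

where $\epsilon$ is its error on the Fiedler vector. Error $1$ is achieved by discarding the vector altogether. Thus any fixed nontrivial accuracy, together with a large enough constant reduction factor, forces the square-root loss. Yet these graphs can be coarsened to $O(\phi(G)^{-1/2})$ vertices with no error at all.

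The suspicion of Loukas is nevertheless correct for cuts whose conductance lies well below the first eigenvalue that is not preserved. Section 3 gives the optimal guarantee for them.

**Implications and relation to earlier work.**

- Guattery and Miller (1998) used graph products to show that thresholding eigenvectors can miss good cuts. Later examples appear in Urschel and Zikatanov (2015) and arXiv:2612.36995. Contracting the rungs of a weighted product of a cycle and an edge gives *one* spectrally exact coarsening that loses the best cut, but doubling the coarse size restores it. Theorems 4.2 and 4.3 also start from a product. They apply to *all* coarsenings, including those that are arbitrarily many times larger than an exact one.
- Applied to the coarse graph, the improved Cheeger inequality of Kwok et al. (2013) bounds the loss in conductance by $O(k/\sqrt{\mu_{k+1}})$ for fixed $\epsilon<1$. Subspace enumeration (Arora et al., 2010), which works with the eigenspace itself, loses $O(1/\mu_{k+1})$. Theorem 3.2 gives $O(1/\sqrt{\mu_{k+1}})$ for each individual cut, and Theorem 3.4 shows that this is the right order.
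- The lower bounds of Section 4 hold for any number of levels and any reduction matrix. They rely on the requirement that contraction sets be connected, and they fail without it.

## 2 Graph coarsening and restricted approximation

This section fixes the notation. Proofs not given in the main text are in Appendix A.

### 2.1 Graphs, spectra and cuts

Let $G=(\mathcal V,\mathcal E,W)$ be a connected weighted graph on $N$ vertices, with combinatorial Laplacian $L$ and degree matrix $D$. Write $\|x\|_D^2=x^\top Dx$ and

$$\|x\|_L^2=\sum_{uv\in\mathcal E}w_{uv}\,(x(u)-x(v))^2 .$$

The *energy* of $x$ in a subgraph is the part of this sum contributed by the edges of that subgraph.

Let $Lu_i=\mu_iDu_i$, where $0=\mu_1<\mu_2\le\dots\le\mu_N\le2$ and the $u_i$ are $D$-orthogonal. Set $\mathbf R_k=\operatorname{span}(u_1,\dots,u_k)$. This is the subspace used in the cut guarantee of Loukas. I call $u_2$ the Fiedler vector. Repeated eigenvalues may be resolved in any way.

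For $S\subseteq\mathcal V$, let $\partial S$ be the total weight of the edges leaving $S$, and let $w(S)$ be the sum of its degrees. Put

$$\phi(S)=\frac{\partial S}{\min\{w(S),w(\bar S)\}},\qquad \phi_p(G)=\min_{S_1,\dots,S_p}\max_i\phi(S_i),$$

where $p\ge2$ and the $S_i$ are disjoint and nonempty. The conductance of $G$ is $\phi(G)=\phi_2(G)$.

Cheeger's inequality will be used in the following form (Alon and Milman, 1985; Mihail, 1989). One has $\mu_2\le2\phi(G)$, and every nonzero $y$ that is $D$-orthogonal to the constants has a threshold set of conductance at most $\sqrt2\,\|y\|_L/\|y\|_D$.

### 2.2 Coarsening

A *coarsening* is a partition of $\mathcal V$ into $n\ge2$ *contraction sets*, each inducing a connected subgraph. A multi-level Laplacian consistent coarsening in the sense of Loukas yields such a partition. A vector is *coarse* if it is constant on each contraction set. A set is *coarse* if it is a union of contraction sets.

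Define $\phi_p(G_c)$ and $\phi(G_c)$ by restricting the minimum above to coarse sets. These quantities measure the best cuts that can be lifted from the coarse graph $G_c$, with volumes inherited from $G$. Loukas omits the edges inside contraction sets from the volumes. That convention can only increase conductance, so all lower bounds below hold for it too. The upper bounds concern lifted cuts.

### 2.3 Restricted spectral approximation

**Definition 2.1.** The *error* $\epsilon_k$ of a coarsening is the least number such that every $x\in\mathbf R_k$ admits a coarse $y$ with $\|x-y\|_L\le\epsilon_k\|x\|_L$. The coarsening is *exact* on $\mathbf R_k$ if $\epsilon_k=0$.

Loukas calls a coarsening $(\mathbf R_k,\epsilon)$-similar if this inequality holds, with constant $\epsilon$, for the particular vector $y=P^+Px$ obtained by averaging and lifting. Definition 2.1 allows the best reduction matrix $P$, a freedom studied by Joly et al. (2025).

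Similarity implies $\epsilon_k\le\epsilon$, so every result that assumes a bound on $\epsilon_k$ also holds under similarity. An exact coarsening is $(\mathbf R_k,0)$-similar, because averaging fixes coarse vectors. Finally, $\epsilon_2\le\epsilon_k\le1$ for $k\ge2$.

## 3 Cut guarantees from restricted approximation

This section determines what can be said about cuts from the error and the spectrum alone. In Sections 3.1 and 3.2, fix $2\le k<N$ and a coarsening with $\epsilon_k<1$, and abbreviate

$$\eta=1-\epsilon_k^2,\qquad \mu=\mu_{k+1}.$$

### 3.1 Implications for every cut

The best coarse approximation of a vector may err in the low frequencies, where little energy can mean a large displacement. The first step is to remove this part of the error completely.

**Lemma 3.1.** *For every $f\in\mathbb R^N$ there is a coarse $y$ such that $f-y$ is $D$-orthogonal to $\mathbf R_k$ and*

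$$\|y\|_L^2\le\frac{\|f\|_L^2}{\eta},\qquad \|f-y\|_D^2\le\frac{\|f\|_L^2}{\eta\mu}.$$

The second inequality is a weak approximation property in the sense of algebraic multigrid (Brandt, 1986). Applying the lemma to an indicator vector and rounding gives the following result.

**Theorem 3.2 (Cut approximation).** *There is a map $S\mapsto S'$ from vertex sets to coarse sets that sends disjoint sets to disjoint sets and satisfies*

$$\partial S'+\sqrt\mu\;w(S\triangle S')\;\le\;\frac{20}{\eta\sqrt\mu}\;\partial S .$$

The bound involves neither the sizes of the contraction sets nor the ratio $\mu_k/\mu_2$.

### 3.2 Implications for graph partitioning

**Corollary 3.3.** *If $\phi_p(G)\le\eta\mu/40$, then $\phi_p(G_c)\le40\,\phi_p(G)/(\eta\sqrt\mu)$. Moreover, with $\psi=\phi(G)/\eta$, one always has*

$$\phi(G_c)\le\min\Big\{1,\;2\sqrt\psi,\;\frac{40\,\psi}{\sqrt\mu}\Big\}.\tag{1}$$

*Proof.* If $\phi(S)\le\eta\mu/40$, Theorem 3.2 gives $w(S\triangle S')\le\frac12\min\{w(S),w(\bar S)\}$. Hence $\phi(S')\le40\phi(S)/(\eta\sqrt\mu)$, which proves the first claim.

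Next apply Lemma 3.1 to $f=u_2$. The resulting $y$ is $D$-orthogonal to the constants and has $\|y\|_D\ge\|u_2\|_D$. Therefore $\|y\|_L^2/\|y\|_D^2\le\mu_2/\eta\le2\psi$. Its threshold sets are coarse, so $\phi(G_c)\le2\sqrt\psi$. This also gives the third bound in (1) in the remaining case $\psi>\mu/40$. ∎

### 3.3 Limits of these implications

Each regime of (1) is attained, however many eigenvectors are preserved.

**Theorem 3.4 (Tightness).** *There is an absolute constant $c>0$ with the following property. Let $k\ge2$, $\epsilon\in[0,1)$, $\phi_0\in(0,1]$ and $\mu_0\in(0,c]$, and put $\psi_0=\phi_0/(1-\epsilon^2)$. Some weighted planar graph with $\phi_k(G)\le\phi_0$ and $\mu_{k+1}\ge\mu_0$ has a coarsening with $\epsilon_k\le\epsilon$ and*

$$\phi(G_c)\ge c\,\min\Big\{1,\;\sqrt{\psi_0},\;\frac{\psi_0}{\sqrt{\mu_0}}\Big\}.$$

*If $\epsilon^2\le2/3$, the coarsening is exact and contracts only $k$ disjoint edges.*

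Since $\phi_p$ is nondecreasing in $p$, the same graph covers all $2\le p\le k$. For $\epsilon^2>2/3$, the example uses the freedom to choose the reduction matrix.

The exact example consists of $k$ balanced Wheatstone bridges. The first $k$ eigenvectors send no current through a bridge edge, so contracting it costs nothing spectrally. The contraction does, however, join two routes of high capacity and so removes the bottleneck.

The bridges are the only edges on which all of $\mathbf R_k$ is constant, and hence the only edges of zero local variation cost. Given $\mathbf R_k$ and the target size $N-k$, the edge-based algorithm of Loukas therefore returns precisely this coarsening.

## 4 Graphs that force a choice

Theorem 3.4 exhibits a bad coarsening of a graph that also has good ones. This section constructs graphs on which every small and spectrally accurate coarsening is bad.

### 4.1 Construction

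Two known facts are needed.

- There is an absolute $h>0$ such that, for every even order at least four, some simple cubic graph has second combinatorial Laplacian eigenvalue at least $h$ and satisfies $\partial A\ge h\min\{|A|,|\bar A|\}$ for all $A$. This follows from Bollobás (1988) and Cheeger's inequality. I call such a graph an *expander*.
- Two graphs of the same order, with maximum degrees $\Delta_1$ and $\Delta_2$, can be placed edge-disjointly on a common vertex set if the order exceeds $2\Delta_1\Delta_2$ (Sauer and Spencer, 1978).

Fix $k\ge2$, and let $T$ be a sufficiently large absolute multiple of $k$. The free parameters are a positive multiple $\ell$ of $14$ and an even integer $q\ge4$.

**The ring.** The graph $F$ consists of $2q$ *stripes* $Y_i$, $i\in\mathbb Z_{2q}$, of $b$ vertices each. The *color* of a stripe is the parity of $i$. There are two versions.

*Weighted.* Here $b=1$, and $F$ is a cycle with edge weights $2/\ell^2$.

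*Unweighted.* Here $b=\ell^2$. Take an expander $X$ on $\ell$ vertices, a perfect matching $M$ of its vertices that is edge-disjoint from $X$, and an edge $e\in M$. A stripe is the Cartesian product of $X$ with a path on $\ell$ vertices, and the copies of $X$ are its *layers*. Add $M\setminus\{e\}$ to the first and last layers. Then join each endpoint of $e$ in the last layer of $Y_i$ to its copy in the first layer of $Y_{i+1}$. This makes $F$ a $5$-regular graph.

In both versions, consecutive stripes are joined by total weight $2b/\ell^2$.

**The graph.** Put $m=T\ell$, and take the Cartesian product of $F$ with the unit-weight cycle on $\mathbb Z_m$. The copies of $F$ are *rows*. The copies of the cycle are *columns*, and their edges are *vertical*.

A row whose index is divisible by $\ell$ is an *anchor row*. In each anchor row, add a unit-weight expander on each of the two color classes, edge-disjointly from $F$. This defines $G$.

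The graph has $N=2qbm$ vertices. Its degrees lie in $[2,10]$ and are constant on each row.

### 4.2 Properties of the construction

In the rest of Section 4, constants may depend on $k$ but not on $\ell$ or $q$. Taken separately, both objectives are easy to meet.

**Proposition 4.1.** *In both versions:*

1. *Contracting the rows gives a coarsening with $T\ell$ vertices that is exact on $\mathbf R_k$.*
2. *$\phi(G)=\Theta(\ell^{-2})$. Contracting the two color classes gives a coarsening with $\phi(G_c)\le2/\ell^2$.*
3. *The Fiedler vector has a multiple $x$, with value $x_j$ on row $j$, such that $|x_{j+1}-x_j|\le1$ for all $j$, and $x_{j+1}-x_j\ge\frac12$ throughout the stretch between some two consecutive anchor rows. In particular, $N/(4T)\le\|x\|_L^2\le N$.*

### 4.3 Lower bounds for every coarsening

To follow the Fiedler vector, large contraction sets must run along rows. To keep a sparse cut, they must stay within one color. Away from the anchor rows, a connected set cannot do both.

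**Theorem 4.2 (Weighted graphs).** *There is a constant $C$ such that every coarsening of the weighted graph satisfies*

$$1-\epsilon_2^2\;\le\;C\left(\frac nN+\frac{\phi(G_c)}{\sqrt{\phi(G)}}\right).$$

The conflict does not depend on having very light edges.

**Theorem 4.3 (Bounded degree).** *There is a constant $c>0$ such that every coarsening of the unweighted graph with $\epsilon_2\le c$ and $n\le c\,\phi(G)N$ satisfies*

$$\phi(G_c)\ge c\sqrt{\phi(G)} .$$

The second theorem is harder. A contraction set can now send a thin branch through a stripe of the other color, or toward an anchor row, while involving few vertices. The proof charges branches of the first kind to the cut and branches of the second kind to the spectral error.

In both theorems, the range of sizes that is ruled out grows linearly with $q$. The size of the exact coarsening does not depend on $q$.

### 4.4 Sharpness

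By (1), the conclusion $\phi(G_c)=\Omega(\sqrt{\phi(G)})$ is the strongest possible for an error bounded away from one. The size thresholds are also optimal up to constants. This is clear for the threshold $\Theta(N)$ of Theorem 4.2. For Theorem 4.3, apply the next observation to the row coarsening.

**Proposition 4.4.** *In an unweighted graph of maximum degree $\Delta$, every coarsening of size $n$ can be refined to one of size at most $n+\Delta\phi(G)N/2$ with $\phi(G_c)=\phi(G)$ and no larger error.*

*Proof.* An optimal cut has at most $\Delta\phi(G)N/2$ edges. Delete them from the contraction sets and take connected components. Each deletion adds at most one component. The optimal set becomes coarse, and vectors that were coarse remain so. ∎

If contraction sets were allowed to be disconnected, the same splitting would need only $2n$ sets, in any weighted graph. The conflict is therefore caused by the connectivity requirement.

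## 5 Conclusions

For an error bounded away from one, restricted spectral approximation preserves cuts up to a factor $O(1/\sqrt{\mu_{k+1}})$, and no smaller order is valid. On some graphs, spectral accuracy also excludes good cuts: every sufficiently small coarsening that approximates the Fiedler vector well pays the full square root of Cheeger's inequality.

Three questions remain. I do not know whether Theorem 4.3 holds for every fixed error below one, as its weighted counterpart does. The dependence of (1) on the error as it tends to one might improve when the reduction matrix is required to be the averaging matrix. Finally, the lower bounds concern cuts immediately after lifting, and they leave open how much local refinement can recover.

## A Deferred proofs

### A.1 Proof of Lemma 3.1

Constants are coarse, so we may work in their $D$-orthogonal complement, where $\langle\cdot,\cdot\rangle_L$ is an inner product. In this space, let $E$ be the $L$-orthogonal projection onto $\mathbf R=\operatorname{span}(u_2,\dots,u_k)$, and let $Q$ be the $L$-orthogonal projection onto the coarse vectors.

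For $x\in\mathbf R$, Definition 2.1 and Pythagoras' theorem give

$$\langle x,EQx\rangle_L=\|Qx\|_L^2\ge\eta\|x\|_L^2 .$$

Thus $EQ$ is invertible on $\mathbf R$. Choose $x\in\mathbf R$ with $EQx=Ef$, and put $y=Qx$. Then

$$\|y\|_L^2=\langle x,Ef\rangle_L\le\eta^{-1/2}\|y\|_L\|Ef\|_L,$$

so $\|y\|_L^2\le\|Ef\|_L^2/\eta$. This proves the first inequality.

Since $Ey=Ef$, it also gives $\|(I-E)y\|_L^2\le(\eta^{-1}-1)\|Ef\|_L^2$. By Cauchy–Schwarz,

$$\|f-y\|_L\le\|(I-E)f\|_L+\sqrt{\eta^{-1}-1}\,\|Ef\|_L\le\eta^{-1/2}\|f\|_L .$$

Finally, $f-y\in\operatorname{span}(u_{k+1},\dots,u_N)$. It is therefore $D$-orthogonal to $\mathbf R_k$ and satisfies $\|f-y\|_D^2\le\|f-y\|_L^2/\mu$. ∎

### A.2 Proof of Theorem 3.2

Among the coarse sets $A$ that minimize

$$J_S(A)=\partial A+\sqrt\mu\,w(A\triangle S),$$

let $S'$ be one with the fewest vertices. Objectives of this kind are familiar from cut improvement and image denoising (Andersen and Lang, 2008; Chan and Esedoglu, 2005).

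*The bound.* Put $a=\partial S/\eta$. Lemma 3.1 with $f=1_S$ gives a coarse $y$ with $\|y\|_L^2\le a$ and $\|f-y\|_D^2\le a/\mu$. The set $B=\{v:|f(v)-y(v)|\ge\frac13\}$ therefore has $w(B)\le9a/\mu$.

For $t$ uniform in $(\frac13,\frac23)$, the set $A_t=\{y>t\}$ is coarse, and $A_t\triangle S\subseteq B$. An edge that avoids $B$ is cut by $A_t$ exactly when it is cut by $S$. The edges that meet $B$ have total weight at most $w(B)$, and such an edge $uv$ is cut with probability at most $3|y(u)-y(v)|$. By Cauchy–Schwarz,

$$\mathbb E\,\partial A_t\le\partial S+3\sqrt{w(B)\,a}\le\partial S+9a/\sqrt\mu .$$

Hence $J_S(S')\le\partial S+18a/\sqrt\mu\le20a/\sqrt\mu$, where the last step uses $\partial S\le a$ and $\mu\le2$.

*Disjointness.* Let $S_1,S_2$ be disjoint, and put $I=S_1'\cap S_2'$. Checking edge by edge gives

$$\partial(S_1'\setminus I)+\partial(S_2'\setminus I)\le\partial S_1'+\partial S_2' .$$

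Removing $v\in I$ from $S_j'$ raises $w(S_j'\triangle S_j)$ by the degree of $v$ if $v\in S_j$, and lowers it by that amount otherwise. The first case occurs for at most one $j$. So removing $I$ from both sets does not increase the sum of the two objectives, and both remain minimizers. Minimality forces $I=\varnothing$. ∎

### A.3 Proof of Theorem 3.4

Take an integer $m\ge2$ and reals $\tau\ge1$ and $\nu>0$ such that $\delta=\nu\tau m^2$ is at most a small absolute constant $\delta_0$. All constants in this proof are absolute. The plan is to prescribe an eigenvector with eigenvalue $\nu$ and then solve for the weights.

*Cables.* A *cable* is a path of $m$ unit edges whose inner vertices have no other neighbors. Prescribe the end values $s$ and $s+1$, where $0\le s\le\tau$. At the inner vertices, the eigenvector equations read

$$2x_j-x_{j-1}-x_{j+1}=2\nu x_j .$$

The inverse of the Dirichlet Laplacian of the path has $\infty$-norm at most $m^2/8$. By the contraction principle, the equations therefore have a solution with $\|x\|_\infty\le(\tau+1)/(1-\delta/4)\le4\tau$. Consecutive increments differ by at most $8\nu\tau$, and the increments average to $1/m$. So every increment equals $(1+O(\delta))/m$.

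*Arms.* A *plain arm* consists of an edge $oa$ of weight $\alpha$, a cable from $a$ to $t$, and a pendant edge $tt'$ of weight $\omega$. Set

$$x(o)=0,\qquad x(a)=\tau,\qquad x(t)=\tau+1,\qquad x(t')=\frac{\tau+1}{1-\nu}.$$

A *bridged arm* is a plain arm with $\tau=1$ and an additional vertex $a'$, where $x(a')=1$. It also has a cable from $o$ to $a'$, an edge $a't$ of weight $\beta$, and a *bridge* $aa'$ of weight $1/m$. For a plain arm put $\beta=0$. Extend $x$ along the cables as above.

The equation $Lx=\nu Dx$ now holds inside the cables and at $t'$. At $a$, at $a'$ if present, and at $t$, it reads

$$\alpha\tau-\frac{1+O(\delta)}m=\nu\tau\,(\alpha+O(1)),$$

$$\frac{1+O(\delta)}m-\beta=\nu\,(\beta+O(1)),$$

$$\frac{1+O(\delta)}m+\beta-\omega\nu\,x(t')=\nu\,(1+\beta+\omega)\,x(t).$$

The $O(\cdot)$ terms do not depend on $\alpha,\beta,\omega$. Since $\nu\tau=\delta/m^2$, for small $\delta_0$ the solutions satisfy

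$$\alpha=\frac{1+O(\delta)}{m\tau},\qquad \beta=\frac{1+O(\delta)}m\ \ \text{(if bridged)},\qquad \omega=\Theta\Big(\frac1{m\nu\tau}\Big),\qquad\omega\ge m .$$

Let $G$ consist of $k$ copies of one arm, glued at $o$. This graph is planar.

*Spectrum.* If $c_1+\dots+c_k=0$, the vector equal to $c_ix$ on arm $i$ also satisfies the equation at $o$. This gives $k-1$ independent eigenvectors with eigenvalue $\nu$.

Now let $f$ vanish at the $k$ copies of $t$, and let $e$ be its energy in one arm. Every cable vertex, endpoints included, is joined to $t$ within the arm by a path of resistance $O(m)$. Hence $f^2=O(me)$ at these vertices. Apart from $t$, they have total degree $O(m)$ within the arm. Moreover, $\omega f(t')^2\le e$, and in a plain arm $\alpha f(o)^2\le(1+\alpha m)e=O(e)$.

Summing over the arms gives $\|f\|_D^2=O(m^2)\|f\|_L^2$. By Courant–Fischer, $\mu_{k+1}\ge c_1/m^2$ for an absolute $c_1\in(0,1]$. Taking $\delta_0<c_1$ ensures that $\nu<\mu_{k+1}$. Thus $\mathbf R_k$ is spanned by the constants and the eigenvectors just found.

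*Cuts of $G$.* In each arm, take the cable from $a$ to $t$ together with $t'$. These $k$ disjoint sets have boundary $O(1/(m\tau))$ and volume at least $2\omega$. Hence $\phi_k(G)\le C_1\nu$ for an absolute $C_1$.

*The coarsening.* With bridged arms, contract each bridge. Since $x(a)=x(a')$, this coarsening is exact.

With plain arms, contract $o$ together with all copies of $a$. Approximate the vector with coefficients $c_i$ by the coarse vector that is $0$ at $o$ and $c_i(x-\tau)$ on the rest of arm $i$. The difference has energy $\alpha\tau^2\sum c_i^2$, whereas the vector itself has energy at least $(\alpha\tau^2+1/m)\sum c_i^2$. Since $\alpha\tau^2\le2\tau/m$, we get $1-\epsilon_k^2\ge1/(3\tau)$.

*Cuts of $G_c$.* By passing to the complement, it suffices to consider a nonempty coarse set $S$ that avoids $o$. Each arm is connected using only contracted edges and edges of weight at least one. So each arm that meets $S$ contributes at least $1$ to $\partial S$, and it contributes $O(\omega)$ to $w(S)$. Therefore

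$$\phi(G_c)=\Omega(1/\omega)=\Omega(m\nu\tau).$$

*Parameters.* If $\epsilon^2\le2/3$, use bridged arms. Otherwise use plain arms with $\tau=1/(3(1-\epsilon^2))$. In both cases $\epsilon_k\le\epsilon$ and $\tau\phi_0\ge\psi_0/3$. For $\mu_0\le c_1/4$, put

$$\lambda=\max\{\mu_0,\min\{\psi_0,c_1/4\}\},\qquad m=\big\lfloor\sqrt{c_1/\lambda}\big\rfloor,\qquad \nu=\min\Big\{\frac{\phi_0}{C_1},\frac{\delta_0}{\tau m^2}\Big\}.$$

Then $m\ge2$, $\mu_{k+1}\ge\mu_0$ and $\phi_k(G)\le\phi_0$. Finally,

$$m\nu\tau=\Omega\big(\min\{\psi_0/\sqrt\lambda,\sqrt\lambda\}\big)=\Omega\big(\min\{1,\sqrt{\psi_0},\psi_0/\sqrt{\mu_0}\}\big).\qquad∎$$

### A.4 Proof of Proposition 4.1

Constants in this proof are absolute. Write $\operatorname{osc}f=\max f-\min f$.

**Lemma A.1.** *Let $Z$ be a union of at most three consecutive stripes of $F$, and let $f$ have energy $e$ in $Z$. Then $(\operatorname{osc}_Zf)^2=O(e\,\ell^2/b)$.*

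*Proof.* In the weighted version, $Z$ is a path of resistance at most $\ell^2$.

In the unweighted version, the spectral gap of $X$ shows that each value is within $\sqrt{e/h}$ of the mean of its layer. Within a stripe, the squared difference between consecutive layer means is at most $1/\ell$ times the energy of the $\ell$ edges between the layers. By Cauchy–Schwarz, any two layer means of a stripe differ by at most $\sqrt e$. Consecutive stripes are joined by a unit edge, across which $f$ changes by at most $\sqrt e$. ∎

*Part 1.* Degrees are constant on rows. Hence the row-constant vectors form an invariant subspace of $D^{-1}L$. Its $D$-orthogonal complement is also invariant, and consists of the vectors that sum to zero on each row.

Let $f$ be such a vector. Write its restriction to row $j$ as $f_j=g_j+r_j$, where $g_j$ is obtained by averaging over each color.

Let $j_0$ be the anchor row with $j_0\le j<j_0+\ell$. The two expanders bound $\|r_{j_0}\|_2^2$ by $1/h$ times the energy of $f$ in that row. Also, $\|r_j-r_{j_0}\|_2^2\le\|f_j-f_{j_0}\|_2^2$, which is at most $\ell$ times the vertical energy between rows $j_0$ and $j_0+\ell$. Summing over $j$ gives

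$$\sum_j\|r_j\|_2^2=O(\ell^2)\|f\|_L^2 .$$

The vector $g_j$ takes two values $\pm\gamma$. The number $2\gamma$ is the average, over the $q$ pairs $(Y_{2i},Y_{2i+1})$, of the difference between the two stripe means. Let $e_j$ be the energy in row $j$. Lemma A.1 and convexity give $\gamma^2=O(e_j\ell^2/(qb))$, and hence $\|g_j\|_2^2=2qb\gamma^2=O(\ell^2e_j)$.

It follows that $\|f\|_D^2=O(\ell^2)\|f\|_L^2$. So all eigenvalues on this subspace are $\Omega(\ell^{-2})$.

On row-constant vectors, the eigenproblem is

$$2x_j-x_{j-1}-x_{j+1}=\mu\,d_jx_j,\qquad j\in\mathbb Z_m,\quad 2\le d_j\le10.\tag{2}$$

By Courant–Fischer and comparison with the cycle, its second eigenvalue is $\Theta(m^{-2})$ and its $k$-th is $O(k^2/m^2)$. When $T/k$ is large enough, the latter lies strictly below the spectrum of the other subspace. Then $\mathbf R_k$ is row-constant and $\mu_2=\Theta(m^{-2})$. Rows are connected, so part 1 follows.

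*Part 2.* Each color class is connected and has volume at least $N$. The cut between the classes has weight $m\cdot2q\cdot2b/\ell^2=2N/\ell^2$. Thus $\mu_2/2\le\phi(G)\le\phi(G_c)\le2/\ell^2$.

*Part 3.* Scale the Fiedler vector so that an increment of largest absolute value equals $+1$. The vector changes sign, so $\|x\|_\infty\le m$. By (2), consecutive increments differ by at most $10\mu_2m=O(1/m)$. Over $\ell$ steps they change by $O(1/T)$, which is at most $\frac12$ for large $T$. The energy bounds follow because each increment occurs on $N/m$ edges. ∎

### A.5 Proof of Theorem 4.2

From here on, constants may depend on $k$. Given a set $S$, call an even column *pure* if it lies in $S$, and an odd column *pure* if it lies in $\bar S$. The next lemma holds for both versions of $G$.

**Lemma A.2.** *There is $c_0>0$ such that, if $\phi(S)\le c_0/\ell$, then after possibly exchanging $S$ and $\bar S$, all but $O(\phi(S)N)$ columns are pure.*

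*Proof.* Assign to each color a side, $S$ or $\bar S$, that contains at least half of its vertices in row $0$. By expansion, at most $\partial S/h$ vertices of that row are off the side of their color. At most $\partial S$ columns contain a cut edge. So all but $O(\partial S)$ columns lie entirely on the side of their color.

If both colors had the same side, the opposite side would lie within the exceptional columns. Its volume would be $O(m\,\partial S)$, giving $\phi(S)=\Omega(1/m)$. For small $c_0$ this is impossible. To finish, note that $\partial S\le5\phi(S)N$. ∎

Now consider the weighted graph, and let $S$ be a coarse set of conductance $\phi_c=\phi(G_c)$. Since $\ell\le\sqrt{2/\phi(G)}$, it suffices to prove that

$$1-\epsilon_2^2=O(n/N+\ell\phi_c).$$

This is trivial if $\phi_c>c_0/\ell$, so assume that Lemma A.2 applies.

Call a vertical edge *split* if its endpoints lie in different contraction sets. Call a column *shielded* if it and its two neighbors in the ring are pure. The unshielded columns contain $O(\phi_cNm)$ vertical edges in total.

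Deleting the $r\ge1$ split edges of a shielded column leaves $r$ arcs, of which at most $T$ meet an anchor row. Each of the other arcs is an entire contraction set. Indeed, such an arc lies within one contraction set, that set is connected, and every edge leaving the arc is either split or cut by $S$.

There are $N/m$ columns, so the number $\sigma$ of split edges satisfies

$$\sigma\le n+N/\ell+O(\phi_cNm)=n+O(\ell\phi_cN).$$

The last step uses $\phi_c\ge\phi(G)=\Omega(\ell^{-2})$.

Take $x$ from Proposition 4.1. All of its energy lies on vertical edges, at most one unit on each. A coarse $y$ is constant across every vertical edge that is not split, so $\|x-y\|_L^2\ge\|x\|_L^2-\sigma$. Therefore

$$1-\epsilon_2^2\le\sigma/\|x\|_L^2\le4T\sigma/N=O(n/N+\ell\phi_c).\qquad∎$$

### A.6 Proof of Theorem 4.3

Let $\theta>0$ be a small constant. The constants hidden in $O(\cdot)$ below do not depend on it. Assume that $\epsilon_2^2\le\theta$ and $\phi(G_c)\le\theta/\ell$. We will show that $n=\Omega(q\ell)$. Since $N=2Tq\ell^3$ and $\phi(G)=\Theta(\ell^{-2})$, this proves the theorem.

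Take $x$ from Proposition 4.1. Renumber the rows so that $0$ and $\ell$ are anchor rows and $x_{j+1}-x_j\in[\frac12,1]$ for $0\le j<\ell$. Choose a coarse $y$ such that $z=y-x$ satisfies $\|z\|_L^2\le\theta N$.

Let $S$ be an optimal coarse set, oriented as in Lemma A.2. The number of cut edges and the number of impure columns are both $O(\theta q\ell^2)$.

Put $Z_i=Y_{i-1}\cup Y_i\cup Y_{i+1}$, and define the *box* $B_i=\{1,\dots,\ell-1\}\times Z_i$. Each vertex lies in at most three boxes, and each column meets three. By Markov's inequality, at least $q$ of the $2q$ boxes have both of the following properties:

- The energy of $z$ in the box is $O(\theta\ell^3)$.
- The box contains $O(\theta\ell^2)$ cut edges and meets $O(\theta\ell^2)$ impure columns.

Fix such a box $B_i$ and put $s=\ell/7$. Let $S^*\in\{S,\bar S\}$ be the side on which the pure columns of $Y_i$ lie. We will show that $B_i$ contains at least $s/100$ entire contraction sets.

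*Step 1: two walls.* By averaging over the $\ell$ layers of $Y_{i+1}$, there is a layer $X'$ such that the *wall* $\{1,\dots,\ell-1\}\times X'$ contains $O(\theta\ell)$ cut edges and meets $O(\theta\ell)$ impure columns.

The stripe $Y_{i+1}$ has the color opposite to $Y_i$, so the wall meets $S^*$ only in impure columns. For small $\theta$, each row of the wall thus has at most $\ell/2$ vertices in $S^*$. By the expansion of $X$, their number is at most $1/h$ times the number of cut edges in that row of the wall. Summing over rows, the whole wall has only $O(\theta\ell)$ vertices in $S^*$.

Choose a second wall in $Y_{i-1}$ in the same way.

*Step 2: a column and four rows.* At least half of the $\ell^2$ columns of $Y_i$ are pure. So some pure column $K$ of $Y_i$ carries energy $O(\theta\ell)$ of $z$ within the box. By Cauchy–Schwarz, $z$ oscillates by $O(\sqrt\theta\,\ell)$ on $K\cap B_i$.

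Again by averaging, choose rows

$$j_1\in[1,s],\qquad j_2\in[2s,3s),\qquad j_3\in(4s,5s],\qquad j_4\in[6s,7s)$$

such that $z$ has energy $O(\theta\ell^2)$ in each set $H_a=\{j_a\}\times Z_i$. By Lemma A.1, $z$ oscillates by $O(\sqrt\theta\,\ell)$ on each $H_a$.

All four sets meet $K$. Hence, for small $\theta$, the oscillation of $z$ on $(K\cap B_i)\cup H_1\cup\dots\cup H_4$ is at most $s/4$. On the other hand, $x_{j_2}-x_{j_1}\ge s/2$ and $x_{j_4}-x_{j_3}\ge s/2$. So $y=x+z$ takes no common value on $H_1$ and $H_2$, and none on $H_3$ and $H_4$. In particular, no contraction set meets both members of either pair.

*Step 3: confinement.* Let $K'$ be the part of $K$ from row $3s$ to row $4s$. Let $A$ be a contraction set that meets $K'$ and avoids both walls. We claim that $A\subseteq B_i$.

Consider the region of $B_i$ strictly between the walls and strictly between rows $j_1$ and $j_4$. It contains $K'$ and meets no anchor row. So every edge that leaves it ends in a wall, in $H_1$, or in $H_4$. A path in $A$ that starts on $K'$ and leaves the region would therefore reach $H_1$ after passing through $H_2$, or $H_4$ after passing through $H_3$. Step 2 excludes both. Since $A$ is connected, the claim follows.

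Every contraction set that meets $K'$ lies in $S^*$, because $K$ is pure and $S$ is coarse. By Step 1, only $O(\theta\ell)$ of these sets meet a wall.

*Step 4: counting.* From one end of $K'$ to the other, $y$ rises by at least $s/2-s/4=s/4$. Its energy on $K'$ is at most $2s+O(\theta\ell)\le3s$.

Suppose that $y$ takes $r$ distinct values on $K'$, and let $g_1,\dots,g_{r-1}$ be the gaps between consecutive values in sorted order. Each gap is spanned by some edge of $K'$. The energy of an edge is at least the sum of the squares of the gaps it spans. Hence

$$3s\ge\sum_ag_a^2\ge\frac{(s/4)^2}{r},$$

so at least $r\ge s/48$ contraction sets meet $K'$. By Step 3, for small $\theta$ at least $s/100$ of them lie inside $B_i$.

This holds for at least $q$ boxes, and a contraction set lies in at most three boxes. Therefore $n\ge qs/300=\Omega(q\ell)$. ∎
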